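# Gaussian Unitary Ensemble with memory: a sharp speed limit, optimal $k$-design time at large $N$, and a critical correlation time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Brownian Gaussian Unitary Ensemble is a random Hamiltonian with no memory. We ask how quickly the evolution can become random when its white-noise covariance is replaced by an arbitrary bounded kernel $C(s,u)$. For centered Gaussian Hamiltonians on qubits with independent Pauli couplings, we prove a comparison inequality that is exact at finite dimension $N$. If $|C|\le R$, the averaged evolution operator is at least as large as the one computed from $R$, until the latter first vanishes. For GUE processes this bounds the spectral form factor, the second Rényi entropy and the off-diagonal shadow norm.

For $N\to\infty$ at fixed $k$, we obtain the shortest time to an approximate $k$-design in diamond norm. At unit variance no kernel beats a static Hamiltonian, and the optimal time increases with $k$ to $t_*=1.9158\ldots$, half the first positive zero of $J_1$. Under the constraint $|C|\le e^{-\gamma|s-u|}$ there is a transition at $\gamma_c\approx1.577$. The optimal time is bounded in $k$ for $\gamma<\gamma_c$, and is an explicit multiple of $\log k$ to leading order otherwise. Finally, at unit variance the shortest time at which each fixed frame potential converges to its Haar value lies strictly between $t_*$ and $2t_*$. By this criterion the two-pulse protocol of Chen et al. can be shortened, but not by a factor of two.

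## 1 Introduction

**Motivation.** Chen, Docter, Xu, Bouland and Hayden [1] showed that two independent GUE pulses of tuned length give an approximate unitary design, in a time that does not grow with the dimension $N$. Tang [2] studied the limit of infinitely many short pulses, the Brownian GUE (BGUE), which also appears in [3]. That work computes its spectral form factor, entanglement growth, frame potentials and shadow norm. The design time of order $k\log N$ found there is sufficient but not necessary. By Méliot's cutoff theorem [4], the evolution modulo its phase is close to Haar in total variation after time $(2+o(1))\log N$.

Static GUE, pulse sequences and BGUE differ only in how the Hamiltonian is correlated in time. General correlations can oscillate, change sign and be non-stationary. One might hope that a good choice exploits non-commutativity to randomize much faster. We determine how much can be gained in this way, and how much memory the gain requires.

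**Model considered.** Throughout, $N$ is a power of two. Let $H(s)$ be a jointly measurable, centered Gaussian process of Hermitian matrices with

$$
\mathbb E[H_{ij}(s)H_{kl}(u)]=N^{-1}\delta_{il}\delta_{jk}\,C(s,u),\tag{1.1}
$$

where $C$ is a bounded real covariance kernel. The evolution solves $\dot U_t=iU_tH(t)$ with $U_0=\mathbb I$. Static GUE is $C=1$, and BGUE is the limit $C\to\delta(s-u)$. We write

$$
\tau=N^{-1}\operatorname{tr},\qquad K_C(t)=\mathbb E\,\tau(U_t),\qquad \kappa_C(t)=\lim_{N\to\infty}K_C(t).
$$

The available resources are described by a bounded *envelope* $R\ge0$, through the constraint $|C|\le R$. The envelope $R=1$ allows every process with $C(s,s)\le1$. We set $\phi(t)=J_1(2t)/t$ and denote its first positive zero by $t_*=j_{1,1}/2$.

**Summary of results.** In section 2 we prove that $K_C\ge K_R$ until the first zero of $K_R$ (Theorem 1). The inequality needs no large-$N$ limit, and it also covers SYK models and spin systems with independent centered Gaussian couplings. Corollary 2 turns it into bounds on observables studied in [2].

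In section 3 we find the optimal diamond-norm design time, for $N\to\infty$ at fixed $k$, under any envelope that is a continuous covariance with positive diagonal (Theorem 4). For exponential envelopes we locate the transition between bounded and logarithmic design time (Theorem 5). For $\gamma>\gamma_c$ the lower bound also holds when $k$ grows arbitrarily with $N$, with $k$ replaced by $\min(k,N^2)$.

In section 4 we turn to frame potentials. A fixed sequence of independent pulses needs time $2t_*$ to bring them to their Haar values. We construct a correlated protocol that is strictly faster, and show that no unit-variance kernel comes arbitrarily close to $t_*$ (Theorem 7). We do not determine the optimal constant for this criterion.

**Earlier work.** At unit variance and large $N$, the Mandelstam–Tamm bound [5] prevents the trace from vanishing before time $\pi/2$. Speed limits involving the spectral form factor appear in [6, 7]. Invariant processes with independent increments are treated in [8, 9], and designs from a few static Hamiltonians in [10, 11]. We know of no earlier optimization over temporal correlations.

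Theorem 1 has the form of Slepian's inequality [12]. Its closest relative is the theory of repulsive gases at negative fugacity of Shearer [13] and Scott and Sokal [14]. That theory treats pair weights in $[0,1]$, which is the situation here at $N=\infty$. At finite $N$ our weights have both signs. The large-$N$ equation of section 3.3, and its Bessel-type solution for exponential kernels, go back to [15–17]. The description of the large-$N$ limit by paths appears in [18]. Section 4 uses the corner-cutting method of sub-Riemannian geometry [19, 20].

## 2 Non-equilibrium dynamics: an exact comparison inequality

We first write $\mathbb E U_t$ as the partition function of a gas of chords. We then compare different kernels and apply the result to observables.

### 2.1 Averaged evolution operator

Consider the more general Hamiltonian

$$
H(s)=\sum_a g_a(s)P_a,\qquad P_aP_b=\sigma_{ab}P_bP_a,\quad \sigma_{ab}=\pm1.\tag{2.1}
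$$

Here the $P_a$ are finitely many Hermitian unitaries, and the $g_a$ are independent centered Gaussian processes with bounded covariances $C_a$. The model (1.1) is the case of all $N^2$ Pauli strings with $C_a=C/N^2$, because $\sum_aP_a\otimes P_a=N\,\mathrm{SWAP}$.

A *chord* is a triple $x=(a,s,u)$ with $0\le s<u$. Let $X_t$ be the set of chords with $u\le t$, with counting measure in $a$ and Lebesgue measure in $s,u$. Two chords cross if their endpoints interlace. Put $c(x)=C_a(s,u)$. Put $w(x,x')=\sigma_{aa'}$ for crossing chords, and $w(x,x')=1$ otherwise.

Expand $U_t$ in its Dyson series. We may average term by term, since $\mathbb E\exp\int_0^t\|H\|<\infty$. Each Wick pairing is a set of chords. Moving paired operators next to each other produces one factor $\sigma_{aa'}$ per crossing and leaves the identity. Hence $\mathbb EU_t=Z_t(c)\,\mathbb I$, where

$$
Z_t(c)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{X_t^n}\prod_i c(x_i)\prod_{i<j}w(x_i,x_j)\,dx_1\cdots dx_n .\tag{2.2}
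$$

The series converges absolutely for every bounded $c$, with $|Z_t(c)|\le e^{\|c\|_1}$. We use it to define $K_R$ even when $R$ is not a covariance.

For the model (1.1), summing over labels gives each chord diagram its usual GUE weight $N^{-2g}$. The genus $g$ is zero exactly when there are no crossings. Therefore $\kappa_C$ is again given by (2.2), with unlabelled chords, $c=C$, and $w=0$ for crossing pairs. We call this the *planar gas*. Comparing the two series gives

$$
|K_C(t)-\kappa_C(t)|\le N^{-2}\exp\!\big(t^2\|C\|_\infty/2\big).\tag{2.3}
$$

### 2.2 Comparison of kernels

**Theorem 1.** *Let $w$ be any symmetric measurable pair weight with values in $[-1,1]$. Let $r\ge0$ be a bounded measurable function of the chord, and let $t_r$ be the first zero of $Z_t(r)$, with $t_r=\infty$ if there is none. If $-r\le c\le c'\le r$, then*

$$
Z_t(c)\ \ge\ Z_t(c')\ \ge\ Z_t(r)\qquad\text{for all }t\le t_r.\tag{2.4}
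$$

*In particular, $|C|\le R$ implies $K_C\ge K_R$ until the first zero of $K_R$, and $\kappa_C\ge\kappa_R$ until the first zero of $\kappa_R$.*

*Proof.* Let $c_\lambda=(1-\lambda)c+\lambda c'$. Differentiating (2.2) in $\lambda$ singles out one chord $x$. Its interaction with the remaining chords can be absorbed into their weights, so

$$
Z_t(c)-Z_t(c')=\int_0^1d\lambda\int_{X_t}(c'-c)(x)\;Z_t\big(c_\lambda\,w(x,\cdot)\big)\,dx.\tag{2.5}
$$

This identity holds for all bounded $c,c'$. It shows that $Z_t$ is Lipschitz on bounded subsets of $L^1$.

Define $\underline Z(t)=\inf_{|c|\le r}Z_t(c)$. A small change of $t$ amounts to changing $c$ on a set of small measure, so $\underline Z$ is continuous. Also $\underline Z(0)=1$. Let $t_0\in(0,\infty]$ be its first zero.

Take $t\le t_0$ and $-r\le c\le c'\le r$. Since $|w|\le1$, we have $|c_\lambda w(x,\cdot)|\le r$. The partition function on the right of (2.5) is therefore at least $\underline Z(t)\ge0$, which proves (2.4) for $t\le t_0$. It follows that $\underline Z(t)=Z_t(r)$ on this range, and hence that $t_0=t_r$. ∎

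Three comments are in order.

1. *The speed limit.* Take $R=1$ and use the known static average [21]. Every process (1.1) with $C(s,s)\le1$ satisfies
$$
\mathbb E\,\tau(U_t)\ \ge\ N^{-1}e^{-t^2/2N}L^{(1)}_{N-1}(t^2/N)\tag{2.6}
$$
until the Laguerre polynomial first vanishes. Static GUE gives equality. The right side is $\phi(t)+O(N^{-2})$, so its first zero is $t_*+O(N^{-2})$.

2. *Other models.* For any Hamiltonian (2.1) with $C_a(s,s)\le v_a$, the same argument shows that frozen couplings of variance $v_a$ make $\mathbb EU_t$ decay fastest, up to their first zero. This includes SYK models of any finite size.

3. *GUE marginals are not enough.* Draw one GUE matrix and keep its eigenbasis. During $[0,t]$, cycle the upper half of the eigenvalues among their eigenvectors, with equal time in each position, and do the same for the lower half. Each $H(s)$ is a GUE matrix, but the process is not jointly Gaussian. The two halves have means tending to $\pm8/3\pi$, so $\tau(U_t)\to\cos(8t/3\pi)$. This vanishes at $3\pi^2/16\approx1.851<t_*$.

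### 2.3 One-replica and two-replica observables

From now on we work with (1.1), whose law is invariant under unitary conjugation. Let $U_I$ be the evolution over a time interval $I$. The functional derivative of $\tau(U_I)$ with respect to $g_a(s)$ is $i\tau(P_aV)$ for a unitary $V$ independent of $a$, and $\sum_a|\tau(P_aV)|^2=1$. The Gaussian covariance identity and Cauchy–Schwarz give

$$
\big|\operatorname{Cov}\big(\tau(U_I),\tau(U_{I'})\big)\big|\le N^{-2}\int_I\int_{I'}|C|,\tag{2.7}
$$

with or without complex conjugation of one argument. By Gaussian concentration, the same gradient bound gives $\|\tau(U_t)-K_C(t)\|_{L^p}=O_p(1/N)$ for bounded $t$ and $C$.

We consider the following quantities from [2], in addition to the spectral form factor.

- The frame potential is $F^{(k)}=\mathbb E|\operatorname{tr}U_tV_t^\dagger|^{2k}$, with $V_t$ an independent copy of $U_t$.
- The annealed Rényi entropy is $S^{(2)}=-\log\mathbb E\operatorname{tr}\rho_A^2$, for a pure product initial state.
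- The mean shadow norm is $\|O\|_{\rm sh}^2=N^{-1}\operatorname{tr}(O\mathcal M^{-1}[O])$. Here $\mathcal M[X]=\mathbb E\sum_b\operatorname{tr}(X\hat\sigma_b)\hat\sigma_b$ and $\hat\sigma_b=U_t^\dagger|b\rangle\langle b|U_t$.

**Corollary 2.** *Let $|C|\le R$, let $t$ precede the first zero of $K_R$, and write $K=K_R(t)$. Let $O\ne0$ be Hermitian with zero diagonal. Then*

$$
\mathbb E|\operatorname{tr}U_t|^2\ge N^2K^2,\qquad F^{(k)}\ge(NK^2)^{2k},
$$
$$
S^{(2)}\le-4\log K,\qquad \|O\|^2_{\rm sh}\ge\frac{N-1}{N}\,\frac{\|O\|_2^2}{1-K^4}.
$$

*Suppose also that $R$ is a covariance, and fix $k$ and a time $t$ before the first zero of $\kappa_R$ with $\kappa_R(t)<1$. For $C=R$, the ratio of the two sides of each bound tends to one as $N\to\infty$. For the entropy, this requires both subsystem dimensions to diverge.*

*Proof.* We have $\mathbb EU_t=K_C\mathbb I$ with $K_C\ge K>0$, so the first two bounds are Jensen's inequality. For a product state $\psi$, put $a=\langle\psi|U_t|\psi\rangle$. The largest eigenvalue of $\rho_A$ is at least $|a|^2$, so $\mathbb E\operatorname{tr}\rho_A^2\ge\mathbb E|a|^4\ge K^4$.

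The channel $\mathcal M$ commutes with conjugation by diagonal unitaries and by permutations. It therefore acts on off-diagonal matrices as a scalar $\mu$. Its trace as a superoperator is $N$, so

$$
N(N-1)\mu=N-\sum_{b,b'}\mathbb E|(U_t)_{bb'}|^4\le N(1-K^4).
$$

Since $\|O\|_{\rm sh}^2=\|O\|_2^2/(N\mu)$, the last bound follows.

Now take $C=R$. Both $\tau(U_t)$ and $\tau(U_tV_t^\dagger)$ concentrate by (2.7), so the first two bounds are attained. Write $U_t\psi=a\psi+\sqrt{1-|a|^2}\,\chi$, where $\chi$ is uniform on the unit sphere of $\psi^\perp$. Invariance gives $\mathbb E|a|^2=(N+\mathbb E|\operatorname{tr}U_t|^2)/(N^2+N)$, so $a\to\kappa_R(t)$ in probability. The purity and $\sum_b|\langle b|U_t|\psi\rangle|^4$ are fourth powers of the Schatten 4-norm and the $\ell^4$ norm of this vector. In both norms $\chi\to0$ in probability. Taking $\psi$ to be a product state or a basis state, respectively, both averages tend to $\kappa_R(t)^4$. ∎

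Substituting the BGUE value $K=e^{-t/2}$ gives the leading large-$N$ expressions of [2], including $S^{(2)}=2t$.

## 3 Approaching $k$-design for arbitrary temporal correlations

Let $\Phi^{(k)}(X)=\mathbb E[U^{\otimes k}XU^{\dagger\otimes k}]$ and $\Delta_k=\frac12\|\Phi^{(k)}-\Phi^{(k)}_{\rm Haar}\|_\diamond$. For $0<\varepsilon<1$, define the optimal design time

$$
T_N(R,k,\varepsilon)=\inf\{t:\ \Delta_k\le\varepsilon\text{ at time }t\text{ for some covariance }C\text{ with }|C|\le R\}.
$$

The kernel may depend on $N$, $k$ and $\varepsilon$. We first express $\Delta_k$ through the trace and then optimize with Theorem 1.

### 3.1 Distance to the Haar ensemble

The following lemma uses the distinct-index technique of [22]. See [11] for related estimates with Haar-random eigenbases.

**Lemma 3.** *For a conjugation-invariant ensemble, put $q=\mathbb E(1-|\tau(U)|^2)^k$. Then*

$$
1-q-k/N^2\ \le\ \Delta_k\ \le\ 1-q+O_k(1/N).\tag{3.1}
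$$

*Proof.* Apply $U$ to halves of $k$ EPR pairs, and test whether at least one pair is still in the EPR state. This has probability $1-q$, which is at most $k/N^2$ for the Haar ensemble. The lower bound follows.

For the upper bound, consider the Choi matrix

$$
\mathcal J_{xy,x'y'}=\mathbb E\prod_{i=1}^kU_{x_iy_i}\overline{U_{x'_iy'_i}} .
$$

Let $\Pi$ project onto strings $(x,y)$ with $2k$ distinct entries. For such a string, invariance under diagonal conjugation makes the entry vanish unless $x'$ permutes $x$ and $y'$ permutes $y$. So $\mathcal J$ commutes with $\Pi$, and $\Pi\mathcal J\Pi$ consists of at most $N^{2k}$ blocks of size $(k!)^2$.

Write $U=WAW^\dagger$ with $W$ Haar, and condition on $A$. An entry of a block is the average of a product of $2k$ matrix elements of $WAW^\dagger$ and $WA^\dagger W^\dagger$. Exactly one $\pi\in S_{2k}$ matches their row indices to their column indices. The Weingarten formula [23] gives

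$$
\sum_{\sigma\in S_{2k}}\mathrm{Wg}(\sigma^{-1}\pi)\operatorname{tr}_\sigma(A,\dots,A,A^\dagger,\dots,A^\dagger).
$$

Here $\operatorname{tr}_\sigma$ is the product of traces along the cycles of $\sigma$. If $|\cdot|$ denotes transposition length, then $\mathrm{Wg}(\sigma)=N^{-2k-|\sigma|}(\mathrm{M\ddot ob}(\sigma)+O_k(N^{-2}))$. Each term is thus $O_k(N^{-|\sigma|-|\sigma^{-1}\pi|})$, and so is $O_k(N^{-|\pi|})$.

Since $\pi$ has no fixed point, $|\pi|\ge k$. Equality holds exactly when the sets of pairs $\{(x_i,y_i)\}$ and $\{(x'_i,y'_i)\}$ agree. In that case $\pi$ consists of $k$ disjoint transpositions. The leading terms are the $\sigma$ that retain a subset of them, with a sign $-1$ for each one omitted. These terms sum to $N^{-k}(1-|\tau(A)|^2)^k$.

The same computation applies to the Haar ensemble, and it gives $\operatorname{tr}[(1-\Pi)\mathcal J_{\rm Haar}]=O_k(N^{k-1})$. Therefore

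$$
\mathcal J=q\,\mathcal J_{\rm Haar}+(1-\Pi)\mathcal J(1-\Pi)+E,\qquad\|E\|_1=O_k(N^{k-1}).\tag{3.2}
$$

The diamond norm is the maximum over density matrices $\rho$ of the concave function $\|(1\otimes\sqrt\rho)(\mathcal J-\mathcal J_{\rm Haar})(1\otimes\sqrt\rho)\|_1$ [24]. By averaging, we may take $\rho$ invariant under the $k$-fold action of $U(N)$. For $N\ge2k$, each irreducible component of this action has dimension at least $c_kN^k$, so $\|\rho\|=O_k(N^{-k})$. By (3.2), the output state is then $q$ times the Haar output, plus a positive operator, plus an error of trace norm $O_k(1/N)$. This proves the upper bound. ∎

### 3.2 Optimal time

**Theorem 4.** *Let the envelope $R\ge0$ be a continuous covariance with $R(s,s)>0$. For fixed $k$ and $\varepsilon$,*

$$
T_\infty(R,k,\varepsilon):=\lim_{N\to\infty}T_N(R,k,\varepsilon)=\inf\big\{t:\ \kappa_R(t)^2\le1-(1-\varepsilon)^{1/k}\big\}.\tag{3.3}
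$$

*The choice $C=R$ is asymptotically optimal.*

*Proof.* By (2.3), (2.7) and Lemma 3,

$$
\Delta_k=1-(1-\kappa_C(t)^2)^k+o(1),
$$

uniformly over $|C|\le R$ and bounded $t$. Up to the time on the right of (3.3), Theorem 1 gives $\kappa_C\ge\kappa_R>0$. This proves the lower bound on $T_N$.

Next let $t<t'$ precede the first zero of $\kappa_R$. Apply (2.5) at time $t'$ with $c=R\,1_{X_t}$ and $c'=R$. It gives

$$
\kappa_R(t)-\kappa_R(t')\ge\kappa_R(t')\int_{X_{t'}\setminus X_t}R>0.
$$

So $\kappa_R$ decreases strictly, and $C=R$ gives the matching upper bound. ∎

For $R=1$ we have $\kappa_R=\phi$. The optimal time over all kernels of variance at most one therefore increases to $t_*$ as $k\to\infty$ or $\varepsilon\to0$.

### 3.3 Critical correlation time

Whether $T_\infty$ stays bounded in $k$ depends on whether $\kappa_R$ ever reaches zero. We now settle this for $R_\gamma(s,u)=e^{-\gamma|s-u|}$. This family runs from static GUE at $\gamma=0$ to BGUE at $\gamma\to\infty$, after rescaling time.

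For $\gamma>0$ and $0\le p<1$, define

$$
D_\gamma(p)=-p+\sum_{n\ge1}\frac{\gamma^{-2n}}{n!\,\prod_{j=1}^{n-1}(j-p)} .\tag{3.4}
$$

This function is strictly convex in $p$, is positive at $0$, and diverges at $1$. Its minimum is continuous and strictly decreasing in $\gamma$. The minimum is positive for $\gamma\le1$ and negative for large $\gamma$, so it vanishes at a unique value $\gamma_c$. For $\gamma\ge\gamma_c$, let $p_\gamma$ be the smallest zero of $D_\gamma$ and put $\Lambda_\gamma=\gamma p_\gamma$. Numerically, $\gamma_c\approx1.577$ and $\Lambda_{\gamma_c}\approx1.10$.

**Theorem 5.** *Fix $0<\varepsilon<1$.*

*(a) If $0<\gamma<\gamma_c$, then $T_\infty(R_\gamma,k,\varepsilon)$ is bounded by a constant depending only on $\gamma$.*

*(b) If $\gamma\ge\gamma_c$, then as $k\to\infty$,*
$$
T_\infty(R_\gamma,k,\varepsilon)=(1+o(1))\frac{\log k}{2\Lambda_\gamma}.
$$

*(c) If $\gamma>\gamma_c$ and $k,N\to\infty$ in any manner, then*
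$$
T_N(R_\gamma,k,\varepsilon)\ge(1-o(1))\frac{\log\min(k,N^2)}{2\Lambda_\gamma}.
$$

We use a non-oscillation criterion of a type standard for delay equations.

**Lemma 6.** *Let $f$ be a real $C^1$ function with $f(0)=1$ and $\dot f(t)=-\int_0^t\Sigma(u)f(t-u)\,du+\eta(t)$. Suppose that $I=\int_0^\infty|\Sigma(u)|e^{\Lambda u}du<\Lambda$, and that $|\eta(t)|<(\Lambda-I)e^{-\Lambda t}$ on $[0,T]$. Then $f(t)\ge e^{-\Lambda t}$ on $[0,T]$.*

*Proof.* Put $y=e^{\Lambda t}f$, so that $\dot y(0)>0$. At a first zero $t\le T$ of $\dot y$ we would have $1\le y(t-u)\le y(t)$ for $0\le u\le t$. The equation would then give $\dot y(t)\ge(\Lambda-I)y(t)-|\eta(t)|e^{\Lambda t}>0$, a contradiction. ∎

*Proof of Theorem 5.* Write $K_\gamma$ and $\kappa_\gamma$ for the averages with $C=R_\gamma$. Both are bounded by one in absolute value.

**Equation of motion.** Gaussian integration by parts gives

$$
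\dot K_C(t)=-\int_0^tC(s,t)\,\mathbb E\big[\tau(U_{[0,s]})\tau(U_{[s,t]})\big]\,ds.
$$

Using stationarity and (2.7), we obtain

$$
\dot K_\gamma(t)=-\int_0^te^{-\gamma u}K_\gamma(u)K_\gamma(t-u)\,du+\eta(t),\qquad|\eta|\le\gamma^{-3}N^{-2}.\tag{3.5}
$$

The limit $\kappa_\gamma$ solves this equation with $\eta=0$. Its Laplace transform therefore satisfies $G(z)=1/(z+G(z+\gamma))$.

The entire function

$$
B_\gamma(v)=\sum_{n\ge0}\frac{\gamma^{-2n}}{n!\,\Gamma(v+n)}
$$

obeys $B_\gamma(v)=vB_\gamma(v+1)+\gamma^{-2}B_\gamma(v+2)$. It is positive for $v\ge0$, and $\Gamma(1-p)B_\gamma(-p)=D_\gamma(p)$. We claim that

$$
G(z)=\frac{B_\gamma(z/\gamma+1)}{\gamma\,B_\gamma(z/\gamma)}.\tag{3.6}
$$

Both sides satisfy the same recursion and have modulus at most $1/2$ for real $z\ge2$. Their difference at such a $z$ is thus at most a quarter of their difference at $z+\gamma$, in modulus. Iterating shows that it vanishes, and analytic continuation proves the claim. In particular, for $0<p<1$,

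$$
\int_0^\infty e^{-\gamma u}\kappa_\gamma(u)\,e^{\gamma pu}\,du-\gamma p=\frac{\gamma B_\gamma(-p)}{B_\gamma(1-p)},\tag{3.7}
$$

which has the sign of $D_\gamma(p)$.

**Short memory.** Let $\mathcal S$ be the set of $\gamma>\gamma_c$ for which $\kappa_\gamma\ge0$ at all times. It is closed in $(\gamma_c,\infty)$, since $\kappa_\gamma(t)$ is continuous in $\gamma$. It contains all large $\gamma$, by Lemma 6 with $\Lambda=1$ and $I\le1/(\gamma-1)$.

It is also open. For $\gamma\in\mathcal S$, choose $p$ with $D_\gamma(p)<0$. By (3.7),

$$
\int_0^\infty e^{-\gamma(1-p)u}|\kappa_\gamma(u)|\,du<\gamma p.\tag{3.8}
$$

Dominated convergence preserves this inequality for nearby $\gamma$, and Lemma 6 then gives positivity there. Hence $\mathcal S=(\gamma_c,\infty)$.

Lemma 6 now gives $\kappa_\gamma(t)\ge e^{-\gamma pt}$ whenever $D_\gamma(p)<0$. For $\gamma>\gamma_c$, let $p\downarrow p_\gamma$. For the critical case, take $p=p_{\gamma_c}$ and let $\gamma\downarrow\gamma_c$. We obtain

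$$
\kappa_\gamma(t)\ge e^{-\Lambda_\gamma t}\qquad(\gamma\ge\gamma_c).
$$

For the reverse bound we use Landau's theorem: a finite abscissa of convergence of the Laplace transform of a nonnegative function is a singular point of the transform [25]. The right side of (3.6) has no real pole with $z>-\Lambda_\gamma$, so the transform converges there. Since $\kappa_\gamma$ is nonincreasing, it is $O(e^{-\Lambda t})$ for every $\Lambda<\Lambda_\gamma$. Thus $\log\kappa_\gamma(t)=-\Lambda_\gamma t+o(t)$, and (b) follows from Theorem 4.

**Long memory.** Let $\gamma$ be slightly smaller than $\gamma_c$. Then $B_\gamma>0$ on the real interval $(-1,\infty)$. By Hurwitz's theorem, $B_\gamma$ still has a complex zero $v$ near $-p_{\gamma_c}$, and $B_\gamma(v+1)\ne0$ by continuity. So (3.6) has a pole with $\operatorname{Re}z>-\gamma$, but no real pole in that half-plane. By Landau's theorem, $\kappa_\gamma$ cannot be nonnegative, so it has a zero.

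If $\gamma'<\gamma$, then $R_\gamma\le R_{\gamma'}$. By Theorem 1, $\kappa_{\gamma'}$ must also have a zero. This first zero bounds (3.3) for every $k$ and $\varepsilon$, which proves (a).

**Growing $k$.** Let $\gamma>\gamma_c$. Choose $p$ slightly above $p_\gamma$ and put $\Lambda=\gamma p$. By dominated convergence, (3.8) holds with $K_\gamma$ in place of $\kappa_\gamma$ for large $N$, with a fixed margin. Lemma 6 and (3.5) give $K_\gamma(t)\ge e^{-\Lambda t}$ for $t\le\Lambda^{-1}\log N$. The finite-$N$ form of Theorem 1 transfers this bound to every $C$ with $|C|\le R_\gamma$.

Put $M=\min(k,N^2)$, fix a small $\delta>0$, and let $t\le(1-2\delta)\log M/(2\Lambda)$. Then $K_C(t)\ge M^{-1/2+\delta}$, while (2.7) gives $\operatorname{Var}\tau(U_t)=O(M^{-1}\log M)$. So $|\tau(U_t)|^2\ge M^{-1+2\delta}/4$ with probability $1-o(1)$. Apply the lower bound of Lemma 3 with $k'=\lfloor M^{1-\delta}\rfloor$ copies. It gives $\Delta_k\ge\Delta_{k'}\to1$, uniformly in $C$ and in $t$ over this range. Letting $\delta\downarrow0$ and $p\downarrow p_\gamma$ proves (c). ∎

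## 4 Application to the two-pulse protocol

Reference [2] measures randomness mainly through frame potentials, whose Haar values are $k!$ for $N\ge k$. Let $t_F$ be the infimum of the times $t$ for which there are covariances $C_N$, with $C_N(s,s)\le1$, such that $F^{(k)}\to k!$ as $N\to\infty$ for every fixed $k$. The protocol $e^{it_*H_1}e^{it_*H_2}$ of [1] takes time $2t_*$.

**Theorem 7.** *We have $t_*<t_F<2t_*$. Moreover, for every fixed $m$ there are a unit-variance covariance and a time $t<2t_*$, both independent of $N$, such that $\mathbb E\,\tau(U_t^j)=O(N^{-2})$ for $1\le j\le m$.*

The proof occupies the rest of this section.

### 4.1 Frame potentials and trace moments

Put $m_j=\mathbb E\,\tau(U_t^j)$. The power $U_t^j$ is the evolution of the periodically repeated Hamiltonian, so the results of section 2 apply to it. Thus $m_j$ is real and lies within $O(N^{-2})$ of a planar partition function $\mu_j$. The fluctuations of $\tau(U_t^j)$ are $O(1/N)$ in every $L^p$.

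**Lemma 8.** *For bounded $t$ and $|C_N|\le1$, we have $F^{(k)}\to k!$ for every $k$ if and only if $Nm_1^2\to0$ and $m_2\to0$.*

*Proof.* Schur's lemma gives $F^{(1)}=1+(\mathbb E|\operatorname{tr}U|^2-1)^2/(N^2-1)$. So $Nm_1^2\to0$ is necessary, and we assume it from now on.

Let $U_\circ,V_\circ$ be the traceless parts of two independent samples, and let $W$ be Haar. Then $\operatorname{tr}UV^\dagger$ has the law of

$$
N\tau(U)\overline{\tau(V)}+\operatorname{tr}(U_\circ WV_\circ^\dagger W^\dagger).
$$

The first term tends to zero in every $L^p$. For bounded traceless matrices $X_i,Y_i$, the Weingarten formula gives

$$
\mathbb E\prod_{i=1}^{\ell}\operatorname{tr}(X_iWY_iW^\dagger)=\sum_{\text{pairings}}\ \prod_{\{i,j\}}\tau(X_iX_j)\,\tau(Y_iY_j)+O(1/N).
$$

Indeed, permutations with fixed points contribute zero, and the others have at most $\ell/2$ cycles. A term of order one therefore requires both permutations to be the same pairing.

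So, up to $o(1)$, the moments of $\operatorname{tr}UV^\dagger$ are those of a centered complex Gaussian $\zeta$ with $\mathbb E|\zeta|^2=1$ and $\mathbb E\zeta^2=m_2^2$. In particular $F^{(2)}=2+m_2^4+o(1)$, and $m_2\to0$ gives $F^{(k)}\to k!$. ∎

The first positive zeros of $J_1$ are approximately $3.83$, $7.02$, $10.17$, $13.32$ and $16.47$. Hence neither $2j_{1,1}$ nor $2j_{1,2}$ is a zero. In particular, static GUE at time $t_*$ has $\mu_2=\phi(2t_*)\ne0$ and fails this criterion.

More generally, take a fixed finite sequence of independent pulses with lengths $\theta_i$ summing to less than $2t_*$. By freeness, $\mu_1=\prod_i\phi(\theta_i)$. If this vanishes, exactly one pulse, with index $l$, has $2\theta_l\in\{j_{1,1},j_{1,2}\}$. Then $\mu_2=\phi(2\theta_l)\prod_{i\ne l}\phi(\theta_i)^2\ne0$. So the protocol of [1] is optimal among such sequences.

### 4.2 Lower bound

Apply (2.5) to the planar gas at time $t_*$, with $c=C$ and $c'=1$. The marked chord $(s,u)$ forbids crossings, so the remaining gas factorizes into an inside part and an outside part. These are planar gases on intervals of lengths $u-s$ and $t_*-u+s$, with weights bounded by one. Applying Theorem 1 to each part gives

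$$
\kappa_C(t_*)\ \ge\iint_{0<s<u<t_*}\big(1-C(s,u)\big)\,\phi(u-s)\,\phi(t_*-u+s)\,ds\,du.\tag{4.1}
$$

Suppose that $t_F\le t_*$. By Lemma 8 and (2.3), there is a sequence of kernels and times with $\limsup t\le t_*$ and $\mu_1,\mu_2\to0$. Theorem 1 forces $t\to t_*$. Extend the kernels by zero if necessary. By $L^1$ continuity, $\kappa_C(t_*)\to0$.

The weight in (4.1) is positive almost everywhere, and $0\le1-C\le2$. Hence $C\to1$ in $L^1([0,t_*]^2)$. Continuity then gives $\mu_2\to\phi(2t_*)\ne0$, a contradiction. So $t_F>t_*$.

### 4.3 A shorter protocol

A Lipschitz path $x$ in the plane, parametrized by arc length, defines the unit-variance Hamiltonian $H(s)=\dot x_1(s)H_1+\dot x_2(s)H_2$, with $H_1,H_2$ independent GUE matrices. The duration is the length of the path.

In the planar limit, $H_1,H_2$ are replaced by free semicircular operators $S_1,S_2$ of norm two. They act on the full Fock space over $\operatorname{span}(e_1,e_2)$, and $\tau$ becomes the expectation in the vacuum $\Omega$. Call the resulting evolution $U(x)$, so that $\mu_j=\tau(U(x)^j)$. The coefficients of its Dyson series are the iterated integrals of $x$.

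The two-pulse protocol is a path with a right-angle corner. Its evolution is $AB$, where $A=e^{it_*S_1}$ and $B=e^{it_*S_2}$. We will cut the corner and repair the moments with small loops. We use two published facts, applied to the free nilpotent group of rank two and any step $d$.

- *Corners do not minimize length* (Hakavuori and Le Donne [20]). There is a planar Lipschitz path of length less than two whose iterated integrals through degree $d$ equal those of a unit step along $e_1$ followed by a unit step along $e_2$.
- *The Chow–Rashevskii theorem* [26]. For every real homogeneous Lie polynomial $L$ of degree $d$ in two letters, some planar Lipschitz path has iterated-integral series $1+L$ through degree $d$.

**Cutting the corner.** Take the first path with $d=2m$, and write its length as $2-\delta$. Shrink it by a factor $h$. Use it in place of the last piece of length $h$ of the first pulse and the first piece of length $h$ of the second. The new path $x_h$ satisfies

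$$
\operatorname{length}(x_h)=2t_*-\delta h,\qquad\|U(x_h)-AB\|=O(h^{2m+1}).\tag{4.2}
$$

**Response of the moments.** Since $\tau(A)=\tau(B)=0$, we have $(AB)^j\Omega=(A\Omega\otimes B\Omega)^{\otimes j}$. This vector has no component of degree below $2j$, so $\tau((AB)^j)=0$ for $j\ge1$. Its component of degree $2j$ is $b^{2j}(e_1\otimes e_2)^{\otimes j}$, where $b=\tau(S_1A)=-i\phi'(t_*)\ne0$.

Let $L_n=[S_2,[S_1,[S_2,\dots[S_2,S_1]\dots]]]$ be the alternating bracket with $2n$ letters. The word $(S_2S_1)^n$ has coefficient $2^{n-1}$ in $L_n$. To see this, recall that reversing all words multiplies a Lie polynomial of degree $d$ by $(-1)^{d-1}$. Consider the alternating word that begins with the outermost letter. Its coefficient doubles when a new bracket makes the degree odd, and is unchanged when the degree becomes even.

The vector $L_n^\dagger\Omega$ has degree at most $2n$. Therefore

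$$
\tau\big((AB)^jL_n\big)=0\quad(j>n),\qquad\tau\big((AB)^nL_n\big)=2^{n-1}b^{2n}\ne0.\tag{4.3}
$$

**Repairing the moments.** Take the Chow–Rashevskii path for $L_n$. For real $\xi$, shrink it by $|\xi|^{1/2n}$, and reverse it if $\xi<0$. Its length is $O(|\xi|^{1/2n})$. Its evolution depends continuously on $\xi$ and equals

$$
Y_n(\xi)=1+(-1)^n\xi L_n+O\big(|\xi|^{1+1/2n}\big).
$$

Append these paths to $x_h$, for $n=1,\dots,m$. Let $\Psi_h(\xi)\in\mathbb R^m$ be the vector of the first $m$ trace moments of $U(x_h)Y_1(\xi_1)\cdots Y_m(\xi_m)$. By (4.2),

$$
\Psi_h(\xi)=Q\xi+O(h^{2m+1})+O\big(|\xi|^{1+1/2m}\big),\qquad Q_{jn}=(-1)^nj\,\tau\big((AB)^jL_n\big).
$$

The matrix $Q$ is real, being the derivative of $\Psi_0$ at zero. By (4.3) it is triangular and invertible.

Choose a large constant $c$ and then a small $h$. The continuous map $\xi\mapsto\xi-Q^{-1}\Psi_h(\xi)$ sends the ball $|\xi|\le ch^{2m+1}$ into itself. Brouwer's theorem gives a point of this ball with $\Psi_h(\xi)=0$. The resulting path has $\mu_1=\dots=\mu_m=0$, and for small $h$ its length is

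$$
2t_*-\delta h+O\big(h^{1+1/2m}\big)<2t_*.
$$

By (2.3), its finite-$N$ moments are $O(N^{-2})$. Taking $m=2$ and applying Lemma 8 gives $t_F<2t_*$. This completes the proof of Theorem 7. ∎

## 5 Conclusion

For Gaussian GUE processes with a prescribed envelope, oscillating or negative temporal correlations cannot make the averaged evolution decay faster than the envelope does, up to the envelope's first zero. For the envelopes of Theorem 4, this determines the optimal diamond-norm design time at large $N$ and fixed $k$. With exponentially decaying memory, that time is bounded in $k$ exactly when the correlation time exceeds $1/\gamma_c\approx0.634$. Frame potentials also detect the second trace moment, and there correlations do improve on independent pulses.

Several questions remain open.

1. *The value of $t_F$.* Neither strict inequality in Theorem 7 comes with an explicit gap.
2. *All moments at once.* The saving in section 4.3 depends on $m$. We do not know whether a single path shorter than $2t_*$ can make every $\mu_j$ vanish.
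3. *Adaptive queries.* The lower bounds of section 3 also apply to adaptive designs, since parallel tests are a special case. The matching upper bounds are proved only in diamond norm.
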